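# Optimal time series tweaking up to a margin, in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time series tweaking asks for the cheapest change to a series that alters the decision of a shapelet classifier. The problem is NP-hard, and existing shapelet methods are heuristic. We show that it becomes tractable when the answer is compared with tweaks that clear the decision thresholds by a margin. Consider a decision path that requires $p$ shapelets and forbids any number of others. We compute a series that follows the path exactly and costs no more than any series that follows it with a margin of $\varepsilon$ times the largest threshold. The expected time is $2^pN^{O(\varepsilon^{-2}\log(2/\varepsilon))}$ on inputs of size $N$. The cost may be the Euclidean distance, the number of changed samples, or any sum of per-sample costs over given lists of values. Under the Exponential Time Hypothesis, the exponent is optimal up to its logarithmic factor. For margins proportional to each individual threshold, we obtain an exponent polylogarithmic in the spread of the thresholds, and prove that a logarithmic one is necessary. Under dynamic time warping, the problem is NP-hard even with a constant margin.

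## I. Introduction

Shapelet classifiers label a time series by testing whether certain patterns occur in it approximately [1], [2]. Karlsson, Rebane, Papapetrou and Gionis [3] proposed to explain such a decision by the cheapest modification that changes it. They named the task *explainable time series tweaking*, proved it NP-hard for tree ensembles, and gave two greedy algorithms. Both algorithms select a decision path with the desired label and edit the series to meet the conditions on that path.

This leaves open whether a cheap tweak can be found with any guarantee, even for one path. For tabular data a path describes a box, and its nearest point is found one coordinate at a time. A shapelet path is harder. A required shapelet may be placed anywhere, and a forbidden shapelet imposes a nonconvex constraint on each of many overlapping windows.

In this paper we answer the question using an ingredient of [3]. Its *transformation strength* asks that a tweak pass each threshold by a fixed amount. We take the tweaks that do so as our benchmark. For a fixed margin, we match their minimum cost in polynomial time on every shapelet tree of logarithmic depth. We assume nothing about the lengths, shapes or overlaps of the shapelets.

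### A. Examples

**Example I: Overlapping matches.** Let the shapelet $(0,4)$ be forbidden with threshold $2$, and let $\mathcal T=(0,2,4)$. Suppose that we repeatedly move the best match to the nearest point at distance $3$ from the shapelet. The series then alternates forever between $(0,1,4)$ and $(0,3,4)$. Yet $(0,7,4)$ changes one sample and is at distance $3$. Overlapping windows must therefore be handled together.

**Example II: A heartbeat with restricted changes.** Suppose that a path labels a heartbeat normal if it contains one healthy shape and none of a long list of abnormal shapes. A clinician freezes some samples, limits the range of the others, and asks for few changes. Here $p=1$. Our algorithm respects the restrictions and changes no more samples than any tweak that passes the tests with the chosen margin.

### B. List of contributions and organization

- We give an algorithm whose cost is at most that of every tweak with absolute margin $\varepsilon$ (Theorem 1). It extends to forests, and to any classifier built from $k$ shapelet tests, with a factor $2^{O(k)}$ in the running time (Corollary 1).
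- We give the same guarantee for relative margins. The time is quasi-polynomial for fixed $\varepsilon$, polylogarithmic $p$ and polynomially related thresholds (Theorem 2).
- We show that the first exponent is nearly optimal and that the second must grow with the spread of the thresholds (Theorem 3).
- We prove NP-hardness at constant margin when $p$ is unbounded, and also under dynamic time warping, an extension proposed in [3] (Theorem 4).

Section II reviews earlier work and Section III defines the problem. Section IV presents the algorithms and the lower bounds. Section V concludes.

## II. Related Work

Tweaking was extended to global explanations in [4], and many counterfactual methods for time series have followed. They include substitution from other series [5] and shapelet-guided edits [6]; see [7] for a survey. Artelt et al. [8] survey the complexity of counterfactuals and add inapproximability results. For tabular tree ensembles, optimal actions can be found by integer programming [9]. We know of no earlier polynomial-time algorithm with a cost guarantee for shapelet trees.

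In string algorithms, Ben-Eliezer et al. [10] compute the fewest changes that remove all *exact* copies of one pattern. Closer to our techniques are the approximation schemes for Closest String [11]–[13], distinguishing string selection [14], and Minimax Approval Voting [15]. These combine enumeration with randomized rounding and reach exponents of about $\varepsilon^{-2}$. Related lower bounds appear in [12], [16]. Those problems seek one string whose distances are measured over its entire length. In our problem the patterns slide over the unknown series, and a separate cost must be minimized.

We adapt several known ideas. Our phrases are an approximate form of Lempel–Ziv parsing [17]. Lemma 1 uses the potential argument behind covering bounds for linear classes [18]. Algorithm II trims a dynamic program in the manner of [19], and Lemma 5 is a Whitney-type covering. The main new step is Lemma 3, which uses dual solutions to find a linear program that can be rounded.

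## III. Problem formulation

Let $\mathcal T=(T_1,\dots,T_m)$ be the given series. All input numbers are rational, and $\|\cdot\|$ is the Euclidean norm.

**Definition 1 (Test).** A *test* is a pair $(S,\theta)$ of a shapelet of length at most $m$ and a threshold $\theta>0$. Let $d_s(S,Y)$ be the least Euclidean distance from $S$ to a contiguous window of $Y$ of the same length. The test *occurs* in $Y$ if $d_s(S,Y)\le\theta$.

**Definition 2 (Rule).** A *rule* is a pair $(P,A)$ of sets of tests. A series *satisfies* it if every test of $P$ occurs and no test of $A$ does. We write $p=|P|$, let $\theta_{\min}$ and $\theta_{\max}$ be the extreme thresholds, and put $\rho=\theta_{\max}/\theta_{\min}$.

Every decision path is a rule, and so is a union of paths from different trees.

**Definition 3 (Margin).** Let $0<\varepsilon\le1$. A series $Z$ satisfies a rule with *absolute margin* $\varepsilon$ if
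$$d_s(S,Z)\le\theta-\varepsilon\theta_{\max}\ \text{ on }P,\qquad d_s(S,Z)\ge\theta+\varepsilon\theta_{\max}\ \text{ on }A.$$
For *relative margin* $\varepsilon$, replace $\varepsilon\theta_{\max}$ by $\varepsilon\theta$. A window that meets the bound for a test of $P$ is a *witness*.

**Definition 4 (Cost).** Position $j$ has a nonempty set $V_j$ of *admissible* values and a cost function $c_j\ge0$. The cost of $Y$ is $c(Y)=\sum_jc_j(Y_j)$. We allow two models.

- *Discrete:* each $V_j$ is an explicit list, with arbitrary costs.
- *Continuous:* each $V_j$ is an interval containing $T_j$, possibly $\mathbb R$. The function $c_j$ is computable in polynomial time and does not decrease as its argument moves away from $T_j$.

The second model includes the number of changes and the squared Euclidean cost. Comparing squared Euclidean costs is the same as comparing Euclidean costs.

**Problem 1 (Tweaking with a margin).** Given a rule, costs and $\varepsilon$, find an admissible $Y$ that satisfies the rule and has $c(Y)\le c(Z)$ for every admissible $Z$ that satisfies it with margin $\varepsilon$. The answer "none" is allowed only if there is no such $Z$.

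The benchmark $Z$ may come from any sequence of edits, reversible or irreversible. Throughout, $N\ge2$ bounds the input length and $1/\varepsilon$. For relative margins it also bounds $\rho$.

**Reduction to the discrete model.** Let $\gamma=\varepsilon\theta_{\max}$ for absolute margins and $\gamma=\varepsilon\theta_{\min}$ for relative ones. At position $j$, list $T_j$ and all admissible points of the grid $T_j+\frac{\gamma}{2m}\mathbb Z$ within $3\theta_{\max}$ of some shapelet entry. These lists have size $N^{O(1)}$.

Given $Z$, round each $Z_j$ to the grid towards $T_j$. This changes each window distance by at most $\gamma/2$. If the rounded value is not listed, continue along the grid towards $T_j$ until it is. Before and after this second move, the value is more than $2\theta_{\max}$ from every shapelet entry. Hence the move destroys no witness and violates no margin. The result has margin $\varepsilon/2$ and no greater cost. It therefore suffices to treat the discrete model.

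## IV. Time series tweaking with a margin

We first build a dictionary of polynomial size from which every series can be imitated at no extra cost. We then give two algorithms that search this dictionary, and finish with the hardness results.

### A. Pieces and phrases

A *placement* $\pi$ consists of a test and a window $I_\pi$ of the length of its shapelet. Let $s_\pi$ be the shapelet written on that window. There are at most $N^2$ placements. For a vector $y$ on an interval $J$, put
$$D_\pi(y)=\Big(\sum_{j\in J\cap I_\pi}(y_j-s_{\pi,j})^2\Big)^{1/2}.$$
A *piece* is an admissible vector on an interval. We write $Z_J$ for the restriction of $Z$ to $J$.

**Definition 5 (Phrases).** Cut a series $Z$ from left to right. The next *phrase* is the shortest interval $J$, starting at the first unused position, such that $D_\pi(Z_J)>2$ whenever $I_\pi\supseteq J$. If there is no such interval, the remaining positions form the last phrase.

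Each algorithm will rescale the data before using this definition. Below, $1/\eta$ is a positive integer.

**Proposition 1.** *One can compute a set $\mathcal D$ of pieces, with size and expected running time $N^{O(\eta^{-2}\log(2/\eta))}$, that has the following property. For every admissible $Z$ and every phrase $J$ of $Z$, some $y\in\mathcal D$ on $J$ satisfies*
$$c(y)\le c(Z_J),\qquad |D_\pi(y)-D_\pi(Z_J)|\le36\eta\quad\text{for all }\pi.$$

The next two subsections prove this. We use the following fact for nonnegative numbers:
$$|x^2-y^2|\le\alpha y+\beta^2\quad\Longrightarrow\quad|x-y|\le\alpha+\beta.\tag{1}$$
Indeed, if the conclusion fails, then $|x^2-y^2|>(\alpha+\beta)(x+y)\ge\alpha y+\beta^2$.

### B. Distance profiles

The basic edit of [3] moves a window along the line through a shapelet. A few such moves, together with a coarse record of what remains, determine all distances approximately.

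**Lemma 1.** *Given a reference vector $r$ on $J$, one can list $N^{O(1/\eta^2)}$ nonnegative vectors $t=(t_\pi)$, called profiles, in time $N^{O(1/\eta^2)}$. For every $z$ with $\|z-r\|\le2$, some listed profile satisfies $|D_\pi(z)-t_\pi|\le4\eta$ for all $\pi$.*

*Proof.* Start with $\mu=r$. Let $u_\pi$ equal $\mu-s_\pi$ on $J\cap I_\pi$ and zero elsewhere. While some placement has
$$|\langle z-\mu,u_\pi\rangle|>\eta\|u_\pi\|,$$
replace $\mu$ by $\mu\pm\alpha u_\pi$. The sign is that of the inner product, and $\alpha$ is the power of two with $\eta/2<\alpha\|u_\pi\|\le\eta$.

A step of length $\ell$ lowers $\|z-\mu\|^2$ by at least $2\ell\eta-\ell^2\ge3\eta^2/4$. So there are fewer than $6/\eta^2$ steps. Each is specified by a placement and a sign.

At the end, put $w=z-\mu$ and $e(i)=\lfloor\eta^{-2}\sum_{j\le i}w_j^2\rfloor$. This sequence is nondecreasing and at most $4/\eta^2$, so it has at most $(m+1)^{4/\eta^2}$ possibilities. For $J\cap I_\pi=[i,i']$, define
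$$\hat t_\pi^{\,2}=\|u_\pi\|^2+\eta^2\big(e(i')-e(i-1)\big),$$
and put $\hat t_\pi=0$ if the intersection is empty. Expanding $z-s_\pi=u_\pi+w$ gives
$$|D_\pi(z)^2-\hat t_\pi^{\,2}|\le2\eta\hat t_\pi+\eta^2.$$
By (1), $\hat t_\pi$ is within $3\eta$ of $D_\pi(z)$. Round it down to a multiple of $\eta$ to obtain $t_\pi$. Enumerating the step sequences and the sequences $e$ gives the list. ∎

### C. Realizing a profile at minimum cost

Choose reciprocals of integers
$$\sigma=\Theta\big(\eta/\sqrt{\log N}\big),\qquad\tau=\Theta\big(\eta/\sqrt{\log(2/\eta)}\big),$$
with sufficiently small absolute constants. In particular, $\sigma\le\eta/3$ and $\tau\le\eta$.

Fix $J$, $r$ and a profile $t$. Let $W_j=\{v\in V_j:|v-r_j|\le\tau\}$. A piece $z$ *fits* if $z_j\in W_j$ for all $j$, $\|z-r\|\le2$, and $|D_\pi(z)-t_\pi|\le4\eta$ for all $\pi$.

We relax each sample to a distribution on $W_j$. Independent rounding of arbitrary distributions would deviate too much for a union bound over the placements. We therefore split each distribution into a part $g$ concentrated around a *center* $a\in\mathbb Q^J$ and a remainder $h$ of small total energy.

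Let $\varphi(w)=2^{\lfloor w^2/\sigma^2\rfloor}$. The program $\mathrm{LP}(a)$ has variables $g_{jv},h_{jv}\ge0$ for $j\in J$ and $v\in W_j$. With $x_{jv}=g_{jv}+h_{jv}$, it minimizes $\sum_{j,v}x_{jv}c_j(v)$ subject to
$$\sum_vx_{jv}=1\ \ (j\in J),\qquad\sum_{j,v}x_{jv}(v-r_j)^2\le4,\tag{2}$$
$$\max(t_\pi-4\eta,0)^2\le\sum_{j\in J\cap I_\pi}\sum_vx_{jv}(v-s_{\pi,j})^2\le(t_\pi+4\eta)^2\ \ (\text{all }\pi),\tag{3}$$
$$\sum_vg_{jv}\,\varphi(v-a_j)\le2\ \ (j\in J),\tag{4}$$
$$\sum_{j,v}h_{jv}(v-a_j)^2\le\eta^2.\tag{5}$$

We need three inequalities for independent random variables.

- *Subgaussian sums* [20, Ch. 2]. If $\mathbb E\,2^{G_j^2/\sigma^2}\le5$ for all $j$, then for every fixed $u$ we have $\Pr[|\langle u,G-\mathbb EG\rangle|>\eta\|u\|]\le2e^{-c_0\eta^2/\sigma^2}$. Here $c_0>0$ is absolute.
- *Bernstein* [20, Ch. 2]. A sum of variables in $[0,M]$ with total variance at most $V$ deviates from its mean by more than $x$ with probability at most $2\exp(-x^2/(2V+2Mx/3))$.
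- *Feige* [21]. A sum of nonnegative variables, each of mean at most $\kappa>0$, is less than its mean plus $\kappa$ with probability at least $1/13$.

**Lemma 2.** *From a feasible solution of $\mathrm{LP}(a)$ of value $C$, one can compute in expected polynomial time a piece $y$ with $c(y)\le C$ and $|D_\pi(y)-t_\pi|\le32\eta$ for all $\pi$.*

*Proof.* Independently for each $j$, draw a value $X_j$ and a label $g$ or $h$, with probabilities $g_{jv}$ and $h_{jv}$. Let $G_j=X_j-a_j$ if the label is $g$, and $G_j=0$ otherwise. Define $H_j$ in the same way for the label $h$. Put
$$\xi=X-\mathbb EX=(G-\mathbb EG)+(H-\mathbb EH).$$
Let $u_\pi$ equal $\mathbb EX-s_\pi$ on $J\cap I_\pi$ and zero elsewhere.

*Linear terms.* By (5), $\mathbb E\|H-\mathbb EH\|^2\le\eta^2$. Hence $\|H-\mathbb EH\|\le10\eta$ with probability at least $0.99$. By (4), $\mathbb E\,2^{G_j^2/\sigma^2}\le5$. The choice of $\sigma$ then gives $|\langle u_\pi,G-\mathbb EG\rangle|\le\eta\|u_\pi\|$ for all $\pi$, with probability at least $0.99$. Together these events imply
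$$|\langle u_\pi,\xi\rangle|\le11\eta\|u_\pi\|.\tag{6}$$

*Quadratic terms.* Write $\nu(I)=\sum_{j\in I}\operatorname{Var}X_j$. Each variance is at most $\tau^2\le\eta^2$, and $\nu(J)\le4$ by (2). Split $J$ greedily into at most $9/\eta^2$ consecutive blocks, each with $\nu\le\eta^2$.

We have $0\le\xi_j^2\le4\tau^2$ and $\operatorname{Var}(\xi_j^2)\le4\tau^2\operatorname{Var}X_j$. For a union $U$ of consecutive blocks, Bernstein's inequality gives
$$\Pr\Big[\big|\|\xi_U\|^2-\nu(U)\big|>\eta\sqrt{\nu(U)}+\eta^2\Big]\le2e^{-3\eta^2/(32\tau^2)}.$$
By the choice of $\tau$, with probability at least $0.99$ none of these at most $81/\eta^4$ events happens. Every interval $I\subseteq J$ lies between two such unions, the smaller possibly empty, whose values of $\nu$ are within $2\eta^2$ of $\nu(I)$. Therefore
$$\big|\|\xi_I\|^2-\nu(I)\big|\le\eta\sqrt{\nu(I)}+5\eta^2.\tag{7}$$

*Cost.* Call $c_j(X_j)-\min_{W_j}c_j$ the *excess* at $j$. Let $j^*$ have the largest mean excess $\kappa$. Obtain $y$ from $X$ by setting coordinate $j^*$ to a cheapest value of $W_{j^*}$. Then $\mathbb Ec(y)=C-\kappa$. Feige's inequality, applied to the other excesses, gives $c(y)\le C$ with probability at least $1/13$. If $\kappa=0$, this holds with probability one.

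All these events hold together with probability at least $1/13-3/100>1/25$. Suppose they do, and let
$$\Delta_\pi^2=\mathbb ED_\pi(X)^2=\|u_\pi\|^2+\nu(J\cap I_\pi).$$
By (6) and (7), $|D_\pi(X)^2-\Delta_\pi^2|\le23\eta\Delta_\pi+5\eta^2$. So $|D_\pi(X)-\Delta_\pi|\le26\eta$ by (1). Constraint (3) gives $|\Delta_\pi-t_\pi|\le4\eta$, and $\|y-X\|\le2\eta$. The total error is at most $32\eta$.

Both conclusions can be checked, so we sample until they hold. ∎

It remains to find a good center. There are too many candidates to try them all, but the dual of a failed program restricts where the center should move.

**Lemma 3.** *One can list centers in time $N^{O(\eta^{-2}\log(2/\eta))}$ so that, for every fitting $z$, some listed $a$ makes $\mathrm{LP}(a)$ feasible with value at most $c(z)$.*

*Proof.* Call $a$ *bad for $z$* if $\mathrm{LP}(a)$ is infeasible or has value greater than $c(z)$. We build a search tree with root $a=r$.

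*The certificate.* Let $\Pi$ be the polytope defined by (2), (3) and nonnegativity. For multipliers $q_j,\lambda\ge0$, put
$$\mathcal L=\sum_jq_j\Big(\sum_vg_{jv}\varphi(v-a_j)-2\Big)+\lambda\Big(\sum_{j,v}h_{jv}(v-a_j)^2-\eta^2\Big).$$
If $\mathrm{LP}(a)$ has value $C$, duality gives multipliers for which the cost plus $\mathcal L$ is at least $C$ on $\Pi$. If it is infeasible, Farkas' lemma gives multipliers with $\mathcal L>0$ on $\Pi$. In either case they are computed in polynomial time, without knowing $z$.

Suppose that $z$ fits, $a$ is bad for $z$, and $w=z-a$ has norm at most $2$. Every assignment of labels $g,h$ to the coordinates of $z$ gives a point of $\Pi$ with $\mathcal L>0$. Choosing the label with the smaller contribution at each coordinate yields
$$\sum_j\min\{\lambda w_j^2,\ q_j\varphi(w_j)\}>\lambda\eta^2+2\sum_jq_j.\tag{8}$$
This forces $\lambda>0$. After scaling to $\lambda=1$, it also forces $\sum_jq_j\le2$. A node whose multipliers fail either condition is made a leaf.

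*A move towards $z$.* Let
$$F=\{j:\ |w_j|\ge\sigma,\ \ q_j\varphi(w_j)\ge\eta^2w_j^2/8\}.$$
Coordinates with $|w_j|<\sigma$ contribute at most $\sum_jq_j$ to the left side of (8). The other coordinates outside $F$ contribute at most $\eta^2/2$. Hence $\sum_{j\in F}w_j^2>\eta^2/2$.

Let $u_j$ be an integer nearest to $w_j/\sigma$ for $j\in F$, and zero otherwise. On $F$, the numbers $|u_j|$ and $|w_j|/\sigma$ are within a factor $3/2$ of each other. With $L=\eta^2/(6\sigma^2)\ge1$, it follows that
$$\|u\|^2\ge L,\tag{9}$$
$$q_j\ge\eta^2\sigma^2\,8^{-u_j^2-1}\quad\text{whenever }u_j\ne0.\tag{10}$$
Since $|w_j-\sigma u_j|\le|w_j|/2$ on $F$, we also have
$$\|w\|^2-\|w-\sigma u\|^2\ge\tfrac34\sum_{j\in F}w_j^2\ge\tfrac13\sigma^2\|u\|^2.\tag{11}$$

Call any integer vector satisfying (9) and (10) a *move*. The children of $a$ are the centers $a+\sigma u$ for moves $u$, subject to the sum of $\|u\|^2$ along the branch being at most $B=12/\sigma^2$.

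For a fitting $z$, follow the moves constructed above for as long as the center is bad. By (11), the invariant $\|z-a\|\le2$ is kept and the budget $B$ is never exceeded. By (9), the process stops. So it reaches a center that is not bad for $z$.

*The size of the tree.* Put $\beta=3072/\eta^4$. The nonzero integers $i$ allowed by (10) at coordinate $j$ satisfy
$$\sum_{i\text{ allowed}}\beta^{-i^2}\le\frac{8q_j}{\eta^2\sigma^2}\sum_{i\ne0}(8/\beta)^{i^2}\le\frac{256\,q_j}{\beta\eta^2\sigma^2}=\frac{Lq_j}2.$$
Multiplying over the coordinates gives
$$\sum_{u\text{ satisfying (10)}}\beta^{-\|u\|^2}\le\prod_j(1+Lq_j/2)\le e^L.\tag{12}$$
By (9), the sum of $(6\beta)^{-\|u\|^2}$ over all moves is at most $(e/6)^L\le1/2$.

Give each node the product of these weights along its branch. The total weight of the tree is at most $2$, and each node has weight at least $(6\beta)^{-B}$. So there are at most
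$$2(6\beta)^B=N^{O(\eta^{-2}\log(2/\eta))}$$
nodes.

By (12), at most $e^L\beta^B$ vectors satisfy (10) and $\|u\|^2\le B$. This family is closed under zeroing coordinates, so backtracking lists it within the same time bound. Finally, $|a_j-r_j|\le\sigma B$ at every node. Thus all coefficients of the programs have length polynomial in $N$ and $1/\eta$. ∎

*Proof of Proposition 1.* Let $J=[i,i']$ be a phrase of $Z$. If $i<i'$, then by Definition 5 some window $I_\pi$ contains $[i,i'-1]$ and has $D_\pi(Z_{[i,i'-1]})\le2$.

Let $r$ equal $s_\pi$ on $[i,i'-1]$, except that $r_j=Z_j$ wherever $|Z_j-s_{\pi,j}|>\tau$. There are at most $4/\tau^2$ such positions. Also set $r_{i'}=Z_{i'}$, which defines all of $r$ when $i=i'$. Then $\|Z_J-r\|\le2$, and $Z_j\in W_j$ throughout $J$.

Over all admissible $Z$, there are only $N^{O(1/\tau^2)}$ references $(J,r)$ of this form. Enumerate them, their profiles from Lemma 1, and their centers from Lemma 3. Round an optimum of each feasible program by Lemma 2, and put the result in $\mathcal D$. The piece $Z_J$ fits some enumerated reference and profile. So one of the resulting pieces has cost at most $c(Z_J)$ and error at most $32\eta+4\eta$. ∎

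### D. Algorithm I: absolute margins

Call a piece $y$ on $J$ *separating* if $D_\pi(y)>\theta_{\max}$ whenever $I_\pi$ extends beyond $J$ on both sides.

**Lemma 4.** *Given a set $\mathcal D$ of pieces, consider the series formed by concatenating separating pieces of $\mathcal D$. A cheapest one that satisfies the rule can be found in time $2^p(|\mathcal D|N)^{O(1)}$.*

*Proof.* A window meeting three or more pieces extends beyond one of them on both sides, so it is not an occurrence. Every occurrence thus lies within one piece or two consecutive pieces.

Scan from left to right. The state is the last piece and the subset of $P$ seen so far. Reject any piece or consecutive pair in which a test of $A$ occurs. The answer is a shortest path to a state that ends at position $m$ and has seen all of $P$. ∎

> **Algorithm I**
> 1. Rescale so that $\theta_{\max}=1$, and set $\eta=1/\lceil60/\varepsilon\rceil$.
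> 2. Build the dictionary $\mathcal D$ of Proposition 1.
> 3. Return the series found by Lemma 4, or "none" if there is none.

**Theorem 1.** *Algorithm I solves Problem 1 for absolute margins in expected time $2^pN^{O(\varepsilon^{-2}\log(2/\varepsilon))}$. Its answer is always correct.*

*Proof.* Let $Z$ have margin $\varepsilon$. Replace each phrase by its piece from Proposition 1, and call the result $Y$. Then $c(Y)\le c(Z)$. The last piece is separating vacuously, and the others are separating because $2-36\eta>1$.

A window meeting three or more phrases is an occurrence in neither $Z$ nor $Y$. On any other window, the distances of $Y$ and $Z$ differ by at most $36\sqrt2\,\eta<\varepsilon$. So every witness remains an occurrence, and no test of $A$ occurs. Hence $Y$ is among the series over which Lemma 4 minimizes. ∎

**Corollary 1.** *Let $R=N^{O(\varepsilon^{-2}\log(2/\varepsilon))}$, and measure margins by the largest threshold of the classifier.*

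*(a) For a forest of $n$ trees of depth at most $d$, consider the series that follow paths to the desired class with margin $\varepsilon$ in more than half of the trees. If one exists, a successful tweak no costlier than any of them can be found in expected time $2^{O(nd)}R$.*

*(b) For a classifier that is a polynomial-time function of $k$ tests, consider the series that receive the desired class however the tests with $|d_s-\theta|<\varepsilon\theta_{\max}$ are resolved. The same guarantee holds against these, in expected time $2^{O(k)}R$.*

*Proof.* For (a), try the at most $(2^d+1)^n$ unions of such paths. Each has $p\le nd$. For (b), try all $3^k$ rules and keep the cheapest output with the desired class. The remaining tests of a benchmark series form one of these rules, and that rule forces the class. ∎

### E. Algorithm II: relative margins

An absolute margin is demanding for tests with small thresholds. With relative margins we must cut phrases at the scale of $\theta_{\min}$, and an occurrence may then span many phrases. We merge phrases in rounds and discard near-duplicates after each round.

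Rescale so that $\theta_{\min}=1$. Put
$$K=8\rho^2,\qquad L=\lceil\log_2K\rceil,\qquad\delta=\frac{\varepsilon}{4(L+1)}.$$
For a piece $y$ on $J$, let $Q_\pi(y)$ be $D_\pi(y)^2$, plus one if $I_\pi$ starts in $J$, plus one if it ends in $J$. This quantity is additive under concatenation.

Two pieces on $J$ are *$\alpha$-close at $\pi$* if their values of $\min(K,Q_\pi)$ are within a factor $e^\alpha$. Concatenation preserves $\alpha$-closeness. A placement is *open* for $J$ if its window meets $J$ but is not contained in it.

> **Algorithm II**
> 1. Let $\mathcal D_0$ be the dictionary of Proposition 1 with $\eta=1/\lceil108/\delta\rceil$.
> 2. For $i=0,\dots,L-1$, form $\mathcal D_{i+1}$ as follows.
>    - Take the pieces of $\mathcal D_i$ and all concatenations of two adjacent ones.
>    - Drop a piece if a test of $A$ occurs in it, or if $Q_\pi<1/4$ for some window that meets it.
>    - Scan the rest by increasing cost. Keep a piece unless a kept piece on the same interval contains the same tests of $P$ and is $\delta$-close to it at every open placement.
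> 3. Apply Lemma 4 to $\mathcal D_L$.

**Theorem 2.** *Algorithm II solves Problem 1 for relative margins in expected time*
$$2^{O(p)}N^{O(\varepsilon^{-2}\log^2(2\rho)\log(2\rho/\varepsilon))}.$$

*Proof.* Let $Z$ have relative margin $\varepsilon$. If $I_\pi$ meets a phrase $J$, then $Q_\pi(Z_J)\ge1$. Indeed, either the window starts or ends in $J$, or it extends beyond both sides and $D_\pi(Z_J)>2$.

*Closeness preserves decisions.* Suppose that $I_\pi\subseteq J$ and that $y$ is $\varepsilon/4$-close to $Z_J$ at $\pi$. Here $Q_\pi=D_\pi^2+2$, and the threshold satisfies $\theta\ge1$. For a test of $A$,
$$\min(K,Q_\pi(Z_J))\ge(1+2\varepsilon/3)(\theta^2+2),$$
so $D_\pi(y)>\theta$. For a witness, $Q_\pi(Z_J)\le(1-\varepsilon/3)(\theta^2+2)$, so $D_\pi(y)\le\theta$.

*The invariant.* The groups of level $0$ are the phrases. Form the groups of each next level by pairing consecutive groups from the left, possibly leaving the last one single. We claim that each group $J$ of level $i$ has a piece $y\in\mathcal D_i$ such that:

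1. $c(y)\le c(Z_J)$;
2. no test of $A$ occurs in $y$, and every test with a witness inside $J$ does;
3. $y$ is $(i+1)\delta$-close to $Z_J$ at every open placement.

At level $0$, Proposition 1 gives $|\sqrt{Q_\pi(y)}-\sqrt{Q_\pi(Z_J)}|\le\delta/3$. Since $Q_\pi(Z_J)\ge1$, the piece is $\delta$-close at every placement that meets $J$. The claim follows.

For the induction step, concatenate the pieces of the two subgroups, or take the single piece if there is only one. A window inside one subgroup is covered by property 2. Any other window is open for each subgroup it meets, so the concatenation is $(i+1)\delta$-close there. Thus it has properties 1 and 2, and $Q_\pi\ge e^{-1/4}$ for every window that meets it. It is therefore not dropped. The piece kept in its place costs no more and adds at most $\delta$ to the error. This proves the claim.

At level $L$, every group but the last has $2^L\ge K$ phrases. A window extending beyond both sides of such a group has $D_\pi(y)^2\ge e^{-1/4}K>\rho^2$. So the pieces are separating. By the argument of the induction step, their concatenation satisfies the rule. Its cost is at most $c(Z)$.

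*The number of kept pieces.* Fix $J$. An open window meets $J$ in a prefix or a suffix. We assign a record to each piece $y$ on $J$, with entries for $\lambda=1,2,4,\dots$ up to the first power of two that is at least $\sqrt K$.

Among the open placements that meet $J$ in a prefix and have $D_\pi(y)\le\lambda$, take one with the longest prefix $J'$. Record this placement, or record that none exists. Use its shapelet on $J'$ as the reference in Lemma 1, scaled by $\lambda$, and record a profile of $y_{J'}$ with accuracy $\lambda\delta/8$. Do the same for suffixes. There are $N^{O(\delta^{-2}\log K)}$ possible records.

Let $y,y'$ be pieces that are not dropped and have equal records. Let $\pi$ be open, with $D_\pi(y)\le D_\pi(y')$. If $Q_\pi(y)\ge K$, both truncated values equal $K$. Otherwise take the least listed $\lambda\ge D_\pi(y)$. Since $Q_\pi(y)\ge1/4$, we have $\lambda\le2\sqrt{Q_\pi(y)}$. The recorded prefix or suffix contains $J\cap I_\pi$, so
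$$D_\pi(y')-D_\pi(y)\le\lambda\delta/4\le(\delta/2)\sqrt{Q_\pi(y)}.$$
Thus $y$ and $y'$ are $\delta$-close at $\pi$.

Hence at most one piece is kept for each interval, subset of $P$ and record. Together with Proposition 1, this gives the running time. ∎

### F. Hardness

Our lower bounds concern the *gap problem*: distinguish rules that some series satisfies with margin $\varepsilon$ from rules that no real series of length $m$ satisfies. Any algorithm for Problem 1 with $V_j=\mathbb R$ solves it. So the bounds hold even if the cost guarantee is dropped.

Under the Exponential Time Hypothesis (ETH), no algorithm decides whether an $n$-vertex graph has a clique of size $\omega$ in time $f(\omega)n^{o(\omega)}$, for any computable $f$ [22]. The randomized form of ETH gives the same bound for randomized algorithms, and this carries over to Theorem 3.

We encode the vertices by vectors $\chi_v\in\{\pm b^{-1/2}\}^b$ with pairwise inner products at most $1/2$. Here $b=O(\log n)$ is a power of four. The greedy Gilbert–Varshamov construction finds them in polynomial time. They are unit vectors at mutual distance at least $1$.

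Tests can be tied to positions. Write $Y_j=j\Lambda+x_j$. A test *on window $I$ with center $s$* has the shapelet $(j\Lambda+s_j)_{j\in I}$. If it does not occur, then $\|x_I-s\|>\theta$. We choose $\Lambda$ larger than $2\theta_{\max}$ plus the largest absolute entries of the centers and of the intended solution. In that solution, every other window is then at distance more than $2\theta_{\max}$.

**Lemma 5.** *Let $\mathcal Q$ be a nonempty finite set of rational points in dimension $b$ or $3b$, and let $0<\gamma\le W$. One can construct $|\mathcal Q|\,2^{O(b)}(1+\log(W/\gamma))$ pairs $(s,\lambda)$ with $\gamma\le\lambda\le W$ and $\operatorname{dist}(s,\mathcal Q)\ge3\lambda/4$. Every $x$ with $\gamma\le\operatorname{dist}(x,\mathcal Q)\le W$ satisfies $\|x-s\|\le\lambda/4$ for some pair.*

*Proof.* For each $\lambda=\gamma,2\gamma,\dots$ not exceeding $W$, take the grid of spacing $\lambda/(4\sqrt b)$. Keep the grid points whose distance from $\mathcal Q$ lies in $[3\lambda/4,3\lambda]$. A volume bound gives $2^{O(b)}$ of them for each point of $\mathcal Q$. If $\lambda\le\operatorname{dist}(x,\mathcal Q)<2\lambda$, the grid point nearest to $x$ is within $\lambda/4$ of it and is kept. ∎

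A *fence* for $\mathcal Q$ forbids each of these centers $s$ with threshold $3\lambda/8$. The points of $\mathcal Q$ are at distance at least twice the threshold from each center.

**Theorem 3.** *Assume ETH. For every computable $f$, even with $p=1$, the gap problem cannot be solved*

*(a) in time $f(\varepsilon)N^{o(1/\varepsilon^2)}$ for absolute margin $\varepsilon$;*

*(b) in time $f(\rho)N^{o(\log\rho)}$ for relative margin $1/2$.*

*Proof of (a).* By adding universal vertices, assume $\omega=B^2$ for an integer $B\ge2$. Let $x$ consist of $\omega$ blocks $x_i\in\mathbb R^b$, and put $\gamma=1/100$. The rule has three parts.

- Require the full-length test with center $0$ and threshold $B+\gamma$.
- On each block, put a fence for the codewords with $W=B+2$.
- For $i<j$ and vertices $u,v$ that are equal or nonadjacent, forbid a full-length test with threshold $\theta$. Its center is $B\chi_u$ in block $i$, $B\chi_v$ in block $j$, and zero elsewhere.

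The squared distance to a center of the third kind is
$$\|x\|^2+2B^2-2B\big(\langle x_i,\chi_u\rangle+\langle x_j,\chi_v\rangle\big).\tag{13}$$
The numbers $\sqrt{3B^2-3.9B}$ and $\sqrt{3B^2-3B}$ differ by more than $1/4$. Let $\theta$ be the smaller one, rounded up to a multiple of $1/8$.

If the blocks are the codewords of a clique, then $\|x\|=B$ and (13) is at least $3B^2-3B$. Every threshold is cleared by at least $3\gamma/8>1/300$, and $\theta_{\max}\le2B$. This gives absolute margin $\varepsilon=1/(600B)$.

Conversely, suppose that $x$ satisfies the rule. Then $\|x\|\le B+\gamma$, so the fences put each block within $\gamma$ of a codeword. If two of the encoded vertices were equal or nonadjacent, the corresponding value of (13) would be at most
$$(B+\gamma)^2+2B^2-4B(1-\gamma)\le3B^2-3.9B\le\theta^2.$$
So the vertices form a clique. The instance has size $(n\omega)^{O(1)}$ and $\varepsilon^{-2}=\Theta(\omega)$, which proves (a).

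*Proof of (b).* Assume that $\omega\ge2$ and that the graph has an edge. Use blocks $x_1,\dots,x_{2^\omega-1}\in\mathbb R^b$. The *level* $\ell(i)$ of block $i$ is the exponent of $2$ in $i$. Let $\Gamma=128$. A clique $v_0,\dots,v_{\omega-1}$ is encoded by
$$x_i=\Gamma^{\ell(i)}\chi_{v_{\ell(i)}}.$$
This vector has norm at most $2\Gamma^{\omega-1}$. Require the full-length test with center $0$ and threshold $4\Gamma^{\omega-1}$.

For each $i$ and each $0\le t<\ell(i)$, consider the triple of blocks $(i-2^t,\,i,\,i+2^t)$. Take a fence for
$$\mathcal Q=\{(\Gamma^t\chi_u,\ \Gamma^{\ell(i)}\chi_v,\ \Gamma^t\chi_u):u,v\text{ adjacent}\},$$
with $\gamma=\Gamma^t/4$ and $W=6\Gamma^{\omega-1}$. Place it on the window spanning the triple, padding the centers with zeros on the intervening blocks. The encoding of a clique satisfies this rule with relative margin $1/2$.

Conversely, let $x$ satisfy the rule. We show by induction on $t$ that each triple is within $\Gamma^t/4$ of its set $\mathcal Q$. Every block of level $l<t$ is an outer block of an earlier triple, so its norm is at most $2\Gamma^l$. The window contains $2^{t-l}$ such blocks. The intervening blocks therefore have total norm at most
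$$\Big(\sum_{l<t}2^{t-l}\cdot4\Gamma^{2l}\Big)^{1/2}\le4\Gamma^{t-1}=\gamma/8.$$
The required test keeps the triple within $W$ of $\mathcal Q$. If its distance were at least $\gamma$, the window would be within $\lambda/4+\gamma/8\le3\lambda/8$ of a forbidden center. This completes the induction.

Each block is now within a quarter of its scale of a unique scaled codeword. Consecutive blocks of one level are the outer blocks of a triple, so all blocks of level $t$ encode one vertex $v_t$. For $t<t'$, the triple with middle block $2^{t'}$ shows that $v_t$ and $v_{t'}$ are adjacent. Finally, $\rho=2^{\Theta(\omega)}$ and $N=2^{O(\omega)}n^{O(1)}$, which proves (b). ∎

The reduction in (a) is polynomial even when $\omega$ is part of the input. So without a margin, it is NP-hard to decide whether a given path can be followed at all.

For the last result, the *dynamic time warping* (DTW) distance is the square root of the least sum of squared differences along a monotone warping path. It replaces the Euclidean distance in Definition 1.

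**Theorem 4.** *The gap problem with absolute margin is NP-hard*

*(a) for $\varepsilon=1$ and $A=\emptyset$, when $p$ is unbounded;*

*(b) for $\varepsilon=1/38$ and $p=1$, under DTW.*

*Proof.* For (a), reduce from Shortest Common Superstring [23], with length bound $m$. Write the symbols as integers and require each string with threshold $1/3$. A superstring gives distance zero for every test. Conversely, rounding a satisfying series to the nearest integers gives a superstring.

For (b), reduce from 3SAT with $n$ variables and three distinct variables in each clause. Let $m=3n$. Represent the two literals of variable $j$ by the symbols $u=2j-1$ and $v=2j$. An assignment is encoded by blocks $(u,u,v)$ or $(u,v,v)$, with the true literal doubled. Let $S_0$ have the block $(u,u,v)$ for every variable. The rule is as follows.

- Require $S_0$ with threshold $1/20$.
- For each variable, forbid $(u,u,v,v)$ with threshold $1/4$.
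- For each clause, forbid a modified copy of $S_0$ with threshold $1.9$. For each literal of the clause, the block of its variable is replaced by three copies of the complementary symbol.

The encoding of a satisfying assignment has distance $0$ from $S_0$. Each window of length four contains symbols of two variables, so it has distance at least $1$ from each short shapelet. For each clause, at least four samples carry symbols missing from its shapelet, so that distance is at least $2$. Every threshold is cleared by at least $1/20=\theta_{\max}/38$.

Conversely, let $Y$ satisfy the rule, and round it to an integer series $Y^\circ$. The required test shows that $Y^\circ$ is nondecreasing, takes exactly the values $1,\dots,2n$, and has $\|Y-Y^\circ\|\le1/20$.

If a variable occupied four or more samples, some four consecutive ones would include both of its symbols. They can be aligned with equal symbols of $(u,u,v,v)$, using each sample at most twice. The distance would be at most $\sqrt2/20<1/4$, which is forbidden. So every variable occupies exactly three samples, and $Y^\circ$ encodes an assignment.

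If this assignment falsified a clause, align $Y^\circ$ with that clause's shapelet block by block. This can be done with squared cost $3$, using each sample at most twice. The distance of $Y$ would be at most $\sqrt3+\sqrt2/20<1.9$, a contradiction. ∎

## V. Conclusions

For a fixed margin, tweaking a shapelet tree of logarithmic depth takes polynomial time, and the result costs no more than any tweak with that margin. Under randomized ETH, the best exponent for a decision path is $\varepsilon^{-2}$ up to a logarithmic factor. The sliding windows add only a polynomial factor to the work of choosing which tests to satisfy. The analogous guarantee under DTW is NP-hard to achieve.

These are worst-case results with large constants, and we have not implemented the algorithms. For large forests the running time remains exponential in the number of tests. Theorem 3 uses many forbidden shapelets, so faster schemes may exist for paths of bounded depth. Other open questions are to remove the randomization, to close the gap between Theorems 2 and 3(b), and to handle windows that are normalized before comparison.
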